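# Lower Bounds for Lifted Restrictions of Semi-Infinite Programs with Arbitrary Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible point methods for semi-infinite programming replace the feasible set by a finitely described subset, built from a tessellation of the index set. We ask how much auxiliary variables can save if this subset is described by linear or second-order cone constraints and must be $\epsilon$-accurate on a whole box of decision variables.

Fix $m$, and consider the constraint that a quadratic polynomial be nonnegative on an arbitrary compact set $Y\subset[0,1]^m$. We prove that every such description has size at least $\epsilon^5N$, up to logarithmic factors, where $N$ counts the boxes of edge length about $\sqrt\epsilon$ that meet $Y$. For the cube, the optimal exponent of $1/\epsilon$ lies between $(m-10)/2$ and $(m-1)/2$, and it is positive exactly when $m\ge2$. In particular, the logarithmic polyhedral approximation of the second-order cone has no analogue for $3\times3$ semidefinite matrices. For affine constraints with bounded $C^p$ data, $p\in\{1,2\}$, the worst-case exponent tends to that of the uniform tessellation, $m/p$, as the number of decision variables grows.

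## 1 Introduction

Our subject is the semi-infinite program

$$SIP:\qquad \min_{x\in X}f(x)\quad s.t.\quad g(x,y)\le0\quad\text{for all }y\in Y.$$

We write

$$M_\epsilon=\{x\in\mathbb R^n\mid g(x,y)\le-\epsilon\text{ for all }y\in Y\},\qquad M=M_0 .$$

Two assumptions are in force throughout. After scaling, they cover linear Chebyshev approximation and robust linear optimization with bounded variables.

**Assumption 1.** *We have $X=[-1,1]^n$, and $g$ is continuous and affine in $x$.*

**Assumption 2.** *The index set $Y$ is a non-empty compact subset of $[0,1]^m$.*

A plain discretization of $Y$ enlarges the feasible set. Methods with feasible iterates need a subset of $M$ instead. Floudas and Stein [11] construct one for $m=1$. Stein and Steuermann [20] and Steuermann [21] treat arbitrary index sets by covering $Y$ with boxes and overestimating $g$ on each box.

The bottleneck in [21] is the number of boxes. One subproblem reported there has more than two million constraints. The last chapter of [21] therefore proposes to glue boxes together, to use other shapes, or to reformulate the lower level problem by duality. This raises the question of how much can be gained by a reformulation. We study it in the following model, which allows arbitrary auxiliary variables and need not involve boxes.

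**Definition 1.1.1.**

(i) A set $P\subset\mathbb R^n$ is an *$\epsilon$-restriction* of $SIP$ if $X\cap M_\epsilon\subset P\subset M$.

(ii) A *lifting* of $P$ of *size* $r\ge1$ and *order* $q$ is a representation of $P$ as an affine image of a set
$$Q=\{z\mid Az=a,\ F_i(z)\succeq0,\ i=1,\dots,r\},$$
where each $F_i$ is an affine map into the real symmetric matrices with at most $q$ rows.

Variables and equations are not counted. Order one is linear programming. Order two is second-order cone programming, since a second-order cone of dimension $d$ has a lifting of order two and size $O(d)$, cf. [2].

Liftings can save a great deal. Ben-Tal and Nemirovski [2] approximate a disc with $O(\log(1/\epsilon))$ linear inequalities. The standard cyclic polytopes of fixed dimension have liftings of polylogarithmic size [4]. For random polytopes with vertices on a sphere, the square root of the number of vertices suffices [15].

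The closest negative results are of two kinds. Semidefinite cones have no *exact* liftings of smaller order [1, 9, 18]. They are also hard to approximate when their *dimension grows* [5, 10, 19]. Neither kind gives a rate for a fixed problem as $\epsilon\to0$, which is the regime of a refinement algorithm. To our knowledge, no published bound excludes polylogarithmic size in this regime for a semidefinite cone of fixed dimension.

We obtain the following results. The first three concern liftings of order at most two and hold in fixed dimension, up to logarithmic factors.

- For nonnegativity of a quadratic polynomial on an arbitrary $Y$, a lifted $\epsilon$-restriction has size at least $\epsilon^5$ times the number of boxes in a reduced outer approximation of $Y$ with mesh about $\sqrt\epsilon$ (Theorem 4.2.1). The exponent $5$ depends neither on $m$ nor on $Y$.
- For the same constraint on $Y=[0,1]^m$, size $\epsilon^{-(m-1)/2}$ suffices and size $\epsilon^{-(m-10)/2}$ is necessary. Size $\epsilon^{-1/4}$ is necessary as soon as $m\ge2$ (Lemma 4.1.1 and Corollary 4.2.2).
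- Approximating the cone of positive semidefinite $k\times k$ matrices, $k\ge3$, requires size at least $\epsilon^{-\max\{1/4,\,(k-11)/2\}}$ (Corollary 4.3.1).
- For constraints with bounded $C^p$ data on the cube, $p\in\{1,2\}$, and liftings of any fixed order, no exponent below $m/p$ is valid for all $n$ (Theorem 5.1.2).

Chapter 2 collects the tools from conic duality. Chapter 3 contains the main new ingredient, an inequality for the distribution of a bilinear expression on a product set. Quadratic constraints are treated in Chapter 4 and differentiable ones in Chapter 5. Chapter 6 discusses the limits of the results.

## 2 Background

Section 2.1 fixes the notation for tessellations. Sections 2.2 and 2.3 turn a lifting into a sum of nonnegative products. This passage is due to Yannakakis [22] for polyhedra and to Gouveia, Parrilo and Thomas [12] for cones.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on fixed parameters such as $m$ and $q$, and never on $\epsilon$ or $Y$. Lebesgue measure is written $|\cdot|$.

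### 2.1 A reduced outer approximation

For $0<\epsilon\le1$ put $L=\lceil\epsilon^{-1/2}\rceil$ and $t=1/L$, so that $t^2\le\epsilon\le4t^2$. Tessellate $[0,1]^m$ by $L^m$ closed boxes of edge length $t$. Those that meet $Y$ form a reduced outer approximation in the sense of [21]. We call them $B^1,\dots,B^N$, where $N=N(Y,\epsilon)$. Their union $U$ satisfies $|U|=Nt^m$.

### 2.2 Duality for liftings

The conic duality theorem [3] states that a strictly feasible semidefinite program with finite value has an optimal dual solution with the same value. We need a form without strict feasibility.

**Lemma 2.2.1.** *Let $Q\ne\emptyset$ be as in Definition 1.1.1, and let $\ell$ be affine and nonnegative on $Q$. Then there are $\gamma\ge0$ and $Z_i\succeq0$ with*
$$\ell(z)=\gamma+\sum_{i=1}^r\langle Z_i,F_i(z)\rangle\qquad\text{for all }z\in Q.$$

*Proof.* Take $z_0$ in the relative interior of $Q$. If $F_i(z_0)w=0$, then the affine function $w^TF_i(z)w$ is nonnegative on $Q$ and vanishes at $z_0$. Hence it vanishes on $Q$. This gives $F_i(z)w=0$ on $Q$, and so on its affine hull.

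On that hull we may therefore compress $F_i$ to the range of $F_i(z_0)$. The compressed system describes $Q$ and is strictly feasible at $z_0$. Apply conic duality to the minimization of $\ell$, and extend the multipliers by zero. □

### 2.3 Approximating small matrix cones

In matrix notation, the result of [2] for the three-dimensional second-order cone reads as follows.

**Theorem 2.3.1** ([2])**.** *For $0<\eta\le\frac12$ there is a cone $\mathcal K_\eta$ of symmetric $2\times2$ matrices, with a lifting of order one and size $O(\log(1/\eta))$, such that*
$$\{F\mid F\succeq0\}\subset\mathcal K_\eta\subset\{F\mid F+\eta\operatorname{tr}(F)I\succeq0\}.$$

**Lemma 2.3.2.** *Let $0<\eta\le\frac12$. There are nonnegative functions $\varphi_\nu,\psi_\nu$, $\nu=1,\dots,\nu_q$, on the positive semidefinite $q\times q$ matrices with*
$$0\le\sum_\nu\varphi_\nu(Z)\psi_\nu(F)-\langle Z,F\rangle\le\eta\operatorname{tr}(Z)\operatorname{tr}(F).$$
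*Here $\nu_q\le C\log(1/\eta)$ for $q\le2$, and $\nu_q\le C\eta^{-(q-1)/2}$ for $q\ge3$.*

*Proof.* The case $q=1$ is trivial. For $q=2$, the function $F\mapsto\langle Z,F+\eta\operatorname{tr}(F)I\rangle$ is nonnegative on $\mathcal K_\eta$. Fix a preimage of every $F$ in the lifting of $\mathcal K_\eta$, and apply Lemma 2.2.1.

For $q\ge3$, write $Z$ as a nonnegative combination of matrices $zz^T$ with $\|z\|_\infty=1$. Round the coordinates of $z$ independently, preserving their means, to adjacent multiples of $1/\lceil\eta^{-1/2}\rceil$. The resulting vector $w$ is one of $O(\eta^{-(q-1)/2})$ grid points on the boundary of the cube. The matrix $\mathbb E\,ww^T-zz^T$ is diagonal with entries in $[0,\eta]$. Thus
$$0\le\mathbb E\,w^TFw-z^TFz\le\eta\|z\|_2^2\operatorname{tr}(F).$$
Take $\psi_w(F)=w^TFw$, and let $\varphi_w(Z)$ be the total weight that $w$ receives. □

## 3 A doubling inequality

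Put $V=[0,1]^m\times[-1,m+1]$, with elements $(v,u)$. In this chapter we study the density of
$$s=\langle v,y\rangle-u$$
when $y$ and $(v,u)$ range independently over two sets. We show that its average near $s=0$ is at most a constant times its value at $s=0$, up to a small error.

Smoothness of the density is not enough for this, as the function $s^2$ shows. The correlation of *two* smooth nonnegative functions does have the property (Section 3.1). In Section 3.2 we split the coordinates so that our density becomes a mixture of correlations. In Section 3.3 we choose the splitting so that both factors are smooth.

Several ingredients are borrowed. Smoothness of projections via Plancherel's theorem is classical [8, 16]. Harmonic analysis of inner products on product sets appears in [13, 14], and incidences at different scales are compared in [7], where dyadic regularization is also used. Comparing two distributions on every product set, and fixing complementary parts of two inputs, are standard devices in communication complexity, cf. [17].

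### 3.1 Correlations on the line

Fix $0<h\le1$. For integrable $f$ let $\hat f(\tau)=\int f(z)e^{-i\tau z}\,dz$ and
$$\delta(f)=\int_{\mathbb R}|\hat f(\tau)|\min\{1,(h|\tau|)^m\}\,d\tau .$$

**Lemma 3.1.1.** *There is $C_1\ge2$, depending only on $m$, such that all nonnegative integrable $f_1,f_2$ with finite $\delta(f_1),\delta(f_2)$ satisfy*
$$\frac1h\int_{-h}^h\!\int f_1(z)f_2(z-s)\,dz\,ds\le C_1\Big(\int f_1f_2+\delta(f_1)\|f_2\|_1+\delta(f_2)\|f_1\|_1\Big).$$

*Proof.* Let $J$ be an interval of length $3h$, and write $[\,\cdot\,]$ for the mean over $J$. Since $\hat f_i$ is integrable, Fourier inversion applies. Discard the frequencies $|\tau|>1/h$, and expand the remaining part in a Taylor polynomial at the midpoint of $J$. This gives a real polynomial $P_i$ of degree less than $m$ with
$$|f_i-P_i|\le\delta(f_i)\quad\text{almost everywhere on }J.$$

A product of nonzero polynomials is nonzero. By compactness and scaling there is thus $\gamma\in(0,1]$, depending only on $m$, with
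$$[\,|P_1P_2|\,]\ge\gamma\,[\,|P_1|\,]\,[\,|P_2|\,].$$
Put $\theta=\gamma/24$. We claim that
$$[f_1][f_2]\le\theta^{-1}\big([f_1f_2]+\delta(f_1)[f_2]+\delta(f_2)[f_1]\big).\tag{3.1}$$

This is clear if $\delta(f_i)\ge\theta[f_i]$ for some $i$. Otherwise $\frac12[f_i]\le[\,|P_i|\,]\le2[f_i]$, and
$$[\,|f_1f_2-P_1P_2|\,]\le\delta(f_1)[f_2]+\delta(f_2)[\,|P_1|\,]\le3\theta[f_1][f_2].$$
As $f_1f_2\ge0$, we get $[f_1f_2]\ge(\gamma/4-3\theta)[f_1][f_2]\ge\theta[f_1][f_2]$. This proves (3.1).

Two points at distance at most $h$ lie in a common interval $J_l=[(l-1)h,(l+2)h]$, $l\in\mathbb Z$. The left-hand side in the lemma is therefore at most $9h\sum_l[f_1]_{J_l}[f_2]_{J_l}$. Summing (3.1) gives the result with $C_1=9/\theta$. □

### 3.2 Splitting the coordinates

Let $L\ge3$. A *cell* is a box of the grid with mesh $1/L$. Let $H$ be a function on $[0,1]^m\times V$ that is constant on each cell, extended by zero. Define
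$$\Gamma_H(s)=\iint H(y,v,\langle v,y\rangle-s)\,dy\,dv,\qquad \overline\Gamma_H=\frac1h\int_{-h}^h\Gamma_H(s)\,ds.$$
Values on the boundaries of cells do not affect these integrals, and $\int_{\mathbb R}\Gamma_H=\int H$.

Let $S\subset[0,1]^m$ and $T\subset V$ be non-empty unions of cells. If $H$ is the indicator function of $S\times T$, we write $\Gamma_{S,T}$ and $\overline\Gamma_{S,T}$.

For $0\le j\le m$ split $y=(y',y'')$ and $v=(v',v'')$ with $y',v'\in\mathbb R^j$. Consider the measures of the sections
$$\alpha_j(y'')=|\{y'\mid(y',y'')\in S\}|,\qquad\beta_j(v')=|\{(v'',u)\mid(v',v'',u)\in T\}|.$$

**Lemma 3.2.1.** *For $3\le j\le m-2$ we have*
$$\overline\Gamma_{S,T}\le C_1\Gamma_{S,T}(0)+Ch^{j/2-1}\|\sqrt{\alpha_j}\|_1\|\beta_j\|_2+Ch^{(m-j-1)/2}\|\sqrt{\beta_j}\|_1\|\alpha_j\|_2,$$
*where $C$ depends only on $m$.*

*Proof.* Fix $y''$ and $v'\ne0$. Let $\chi_1$ and $\chi_2$ be the indicator functions of the two sections. Let $f_1$ be the density of the image of $\chi_1\,dy'$ under $y'\mapsto\langle v',y'\rangle$, and let
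$$f_2(z)=\int\chi_2(v'',z+\langle v'',y''\rangle)\,dv''.$$
Then $\|f_1\|_1=\alpha_j(y'')$, $\|f_2\|_1=\beta_j(v')$ and
$$\Gamma_{S,T}(s)=\iint\Big(\int f_1(z)f_2(z-s)\,dz\Big)dy''\,dv'.\tag{3.2}$$

The Fourier transforms are $\hat f_1(\tau)=\hat\chi_1(\tau v')$ and $\hat f_2(\tau)=\hat\chi_2(-\tau y'',\tau)$. Note that $\chi_1$ does not depend on $v'$, and $\chi_2$ does not depend on $y''$. Plancherel's theorem gives
$$\int_{\mathbb R^j}|\hat f_1(\tau)|^2\,dv'=(2\pi/|\tau|)^j\,\alpha_j(y''),\tag{3.3}$$
$$\int_{\mathbb R}\int_{\mathbb R^{m-j}}|\tau|^{m-j}|\hat f_2(\tau)|^2\,dy''\,d\tau=(2\pi)^{m-j+1}\beta_j(v').\tag{3.4}$$

By (3.3), Minkowski's inequality and $j\ge3$,
$$\|\delta(f_1)\|_{L^2(dv')}\le C\sqrt{\alpha_j(y'')}\int|\tau|^{-j/2}\min\{1,(h|\tau|)^m\}\,d\tau\le Ch^{j/2-1}\sqrt{\alpha_j(y'')}.$$
By (3.4), the Cauchy–Schwarz inequality in $\tau$ and $m-j\ge2$,
$$\|\delta(f_2)\|^2_{L^2(dy'')}\le C\beta_j(v')\int|\tau|^{j-m}\min\{1,(h|\tau|)^{2m}\}\,d\tau\le Ch^{m-j-1}\beta_j(v').$$

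In particular, both quantities $\delta(f_i)$ are finite almost everywhere. Insert Lemma 3.1.1 into (3.2). Then use the Cauchy–Schwarz inequality in $v'$ for the first error term, and in $y''$ for the second. □

We call $S$ *regular* if, for each $j$, the nonzero values of $\alpha_j$ differ by a factor of at most $2^{m+1}$. Regularity of $T$ is defined in the same way with $\beta_j$.

**Lemma 3.2.2.** *The set $S$ can be partitioned into at most $C(\log L)^m$ regular unions of cells, and $T$ into at most $C(\log L)^{m+1}$.*

*Proof.* We show that every subset of $\{1,\dots,D\}^d$ has a partition into at most $(1+\log_2D)^d$ parts with the following property. In each part, the non-empty sections obtained by fixing the last $d-j$ coordinates have cardinalities within a factor $2^j$ of each other.

Group the non-empty lines in the first coordinate direction according to the integer part of the binary logarithm of their cardinality. Project each group along that direction, partition the projection by induction on $d$, and take preimages within the group. No line is cut, so the property follows.

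Apply this to the cells of $S$ in the order $y_1,\dots,y_m$, and to those of $T$ in the order $u,v_m,\dots,v_1$. □

### 3.3 Doubling results

**Proposition 3.3.1.** *Let $\mu=|S||T|$ and $\Lambda=(\log L)^{2m+1}$. Then*
$$\overline\Gamma_{S,T}\le C_1\Gamma_{S,T}(0)+C\Lambda\big(h^{m/4-1}\mu^{3/4}+h^{m-5}\big),$$
*where $C$ depends only on $m$.*

*Proof.* The function $\Gamma_{S,T}$ is additive in $S$ and in $T$. By Lemma 3.2.2 it suffices to prove the inequality without $\Lambda$ for regular sets. Put $\Theta=h^{m/4-1}\mu^{3/4}$.

If $\Theta\ge\mu/\sqrt{m+2}$, then $\mu\le Ch^{m-4}$, and hence $\overline\Gamma_{S,T}\le\mu/h\le Ch^{m-5}$. So assume
$$\Theta<\mu/\sqrt{m+2}.\tag{3.5}$$

Let $a_j$ and $b_j$ be the measures of the supports of $\alpha_j$ and $\beta_j$, where $\mathbb R^0$ has measure one. These supports are coordinate projections of $S$ and $T$. Therefore
$$|S|=a_0\le\dots\le a_m=1,\qquad1=b_0\ge\dots\ge b_m\ge|T|/(m+2).\tag{3.6}$$

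The Cauchy–Schwarz inequality gives $\|\sqrt{\alpha_j}\|_1\le\sqrt{|S|a_j}$, and regularity gives $\|\alpha_j\|_2\le C|S|/\sqrt{a_j}$. The analogous bounds hold for $\beta_j$. Up to constants, the two error terms in Lemma 3.2.1 are thus at most
$$E_j=h^{j/2-1}|S|^{1/2}|T|\sqrt{a_j/b_j},\qquad E_j'=h^{(m-j-1)/2}|S||T|^{1/2}\sqrt{b_j/a_j}.$$
We use these formulas for all $0\le j\le m$. A direct computation and (3.6) yield
$$E_jE_j'=h^{1/2}\Theta^2,\qquad E_{j+1}\ge h^{1/2}E_j.$$
Moreover, (3.5) and (3.6) show that
$$E_j\ge\mu>\Theta\quad\text{for }j\le2,\qquad E_j'\ge\mu/\sqrt{m+2}>\Theta\quad\text{for }j\ge m-1.$$

In particular $E_m<\Theta$. Let $j$ be the first index with $E_j\le\Theta$. Then $j\ge3$ and $E_j\ge h^{1/2}E_{j-1}>h^{1/2}\Theta$. It follows that $E_j'<\Theta$, and hence $j\le m-2$. Lemma 3.2.1 applies with this $j$, and both of its error terms are at most $C\Theta$. □

In low dimension a better estimate holds without any splitting.

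**Proposition 3.3.2.** *For $2\le m\le4$ we have $\overline\Gamma_{S,T}\le2\Gamma_{S,T}(0)+Ch^{(m-1)/2}\mu^{1/2}$.*

*Proof.* Use the function $f_2$ from the proof of Lemma 3.2.1 with $j=0$. It is continuous for $y\ne0$, and $\Gamma_{S,T}(s)=\int_Sf_2(-s)\,dy$. Put
$$\Delta(y)=\int|\hat f_2(\tau)|\min\{1,(h\tau)^2\}\,d\tau.$$
By (3.4) and the Cauchy–Schwarz inequality,
$$\|\Delta\|_2^2\le C|T|\int|\tau|^{-m}\min\{1,(h\tau)^4\}\,d\tau\le Ch^{m-1}|T|.$$
For almost every $y$ and all $|s|\le h$, Fourier inversion gives $|f_2(s)+f_2(-s)-2f_2(0)|\le\Delta(y)$. Integrate over $y\in S$, apply the Cauchy–Schwarz inequality, and average over $s\in[0,h]$. □

## 4 Quadratic constraints

In this chapter $n=(m+1)(m+2)/2$, and $\pi_x$ is the polynomial of degree at most two in $y$ whose monomial coefficients are the entries of $x$. We consider

$$SIP_{quad}(Y):\qquad\min_{x\in X}f(x)\quad s.t.\quad-\pi_x(y)\le0\quad\text{for all }y\in Y,$$

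and identify $x$ with $\pi_x$. Section 4.1 constructs a restriction, Section 4.2 proves the lower bounds, and Section 4.3 gives two examples.

### 4.1 Relaxation and reformulation

Suppose that the pure second derivatives of a function are bounded in absolute value by $\alpha$ on a $d$-dimensional box of edge length $\sigma$. Then the function differs from its multilinear interpolant at the vertices by at most
$$d\alpha\sigma^2/8.\tag{4.1}$$
This standard bound equals the maximal separation distance of the $\alpha$BB overestimator in [21]. Together with Theorem 2.3.1, it allows one direction of the index set to be left undivided.

**Lemma 4.1.1.** *For $0<\epsilon\le\frac12$, the problem $SIP_{quad}([0,1]^m)$ has an $\epsilon$-restriction with a lifting of order one and size at most $C\epsilon^{-(m-1)/2}\log(1/\epsilon)$.*

*Proof.* Take the grid of mesh $1/\lceil\sqrt{m/\epsilon}\,\rceil$ in the last $m-1$ coordinates. For each grid point $\bar y$ write
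$$\pi_x(s,\bar y)-\epsilon=w_0(1-s)^2+2w_1s(1-s)+w_2s^2,$$
where $w_0,w_1,w_2$ are affine in $x$. This polynomial is nonnegative on $[0,1]$ if and only if
$$F=\begin{pmatrix}w_0&w_1-\lambda\\w_1-\lambda&w_2\end{pmatrix}\succeq0\quad\text{for some }\lambda\ge0.$$

Impose $x\in X$. For each grid point, impose $\lambda\ge0$ and $F\in\mathcal K_\eta$ with $\eta=\epsilon/(4n)$. Every point of $X\cap M_\epsilon$ is admitted.

Conversely, $\operatorname{tr}F\le2n$, so an admitted $x$ satisfies $\pi_x\ge\epsilon/2$ on all grid segments. By (4.1) with $\alpha=2$ and $d=m-1$, it lies in $M$. □

### 4.2 Size results

The lower bound uses only part of the definition of a restriction. For a fixed $\kappa\ge1$ we require
$$P\subset M\qquad\text{and}\qquad\kappa^{-1}(\langle v,\cdot\rangle-u)^2+\epsilon\in P\quad\text{for all }(v,u)\in V.\tag{4.2}$$
For $\epsilon\le\frac12$, every $\epsilon$-restriction of $SIP_{quad}(Y)$ satisfies (4.2) with $\kappa=2(m+1)^2$.

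Put $\omega_q=0$ for $q\le2$ and $\omega_q=3(q-1)/4$ for $q\ge3$.

**Theorem 4.2.1.** *There are $c,\epsilon_0>0$, depending only on $m$, $q$ and $\kappa$, with the following property. Let $Y\subset[0,1]^m$ be non-empty and compact, and let $0<\epsilon\le\epsilon_0$. Let $P$ satisfy (4.2) and have a lifting of size $r$ and order $q$. Then*
$$r\ge c\,\frac{\epsilon^{5+\omega_q}\,N(Y,\epsilon)}{\log^{8m+6}(1/\epsilon)}.\tag{4.3}$$
*If $2\le m\le4$ and $q\le2$, then also*
$$r\ge c\,\frac{\epsilon^{1/4}\,N(Y,\epsilon)^{1/2}}{\log^2(1/\epsilon)}.\tag{4.4}$$

*Proof.* We use $L,t,N,U$ from Section 2.1. Steps 1 and 2 turn the lifting into a sum of products that behaves like $s^2$. Step 3 passes to product sets. Steps 4 and 5 apply Chapter 3.

Choose $y_k\in Y\cap B^k$ for each $k$, and a point $(v_l,u_l)$ in each cell $V^l$ of $V$. We regard an array indexed by $(k,l)$ as a function that is constant on each $B^k\times V^l$ and vanishes outside $U\times V$. Let
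$$H^0_{kl}=(\langle v_l,y_k\rangle-u_l)^2+\kappa\epsilon.$$

1\. *Assertion: There is a function $H=\sum_{\nu=1}^R\varphi_\nu(y)\psi_\nu(v,u)$, with nonnegative factors that are constant on cells, such that*
$$R\le Cr\epsilon^{-\omega_q}\log L,\qquad H\ge H^0,\qquad\int(H-H^0)\le Ct^3|U|.$$

By (4.2), the polynomial belonging to $(v_l,u_l)$ has a preimage $z_l\in Q$. Also, $\kappa\pi_x(y_k)$ defines a nonnegative affine function on $Q$. With $F_{il}=F_i(z_l)$, Lemma 2.2.1 gives
$$H^0_{kl}=\gamma_k+\sum_{i=1}^r\langle Z_{ik},F_{il}\rangle,\qquad\gamma_k\ge0,\quad Z_{ik}\succeq0.$$

We rescale this factorization, in the spirit of [6]. Let $G_i$ be the square root of $\frac1N\sum_kZ_{ik}$, and let $G_i^+$ be its pseudoinverse. Replace $Z_{ik}$ by $G_i^+Z_{ik}G_i^+$ and $F_{il}$ by $G_iF_{il}G_i$. The range of each original $Z_{ik}$ lies in that of $G_i$, so the inner products do not change. Afterwards
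$$\frac1N\sum_k\operatorname{tr}Z_{ik}\le q,\qquad\sum_i\operatorname{tr}F_{il}\le\frac1N\sum_kH^0_{kl}\le C.$$

Now replace each inner product by the sum from Lemma 2.3.2 with $\eta=t^3$, padding smaller matrices with zeros. This gives $R=1+r\nu_q$ products. The error is nonnegative, and for each $l$ its mean over $k$ is at most $Ct^3$.

2\. *Assertion: There is a constant $K$ such that, with $h=Kt$ and $w=h^2/16$,*
$$C_1\Gamma_H(0)\le\tfrac12w|U|,\qquad\overline\Gamma_{\min\{H,w\}}\ge w|U|.$$
*Moreover, $\int H\le C|U|$ and $\max H\le CL^m$.*

On $B^k\times V^l$, the expression $\langle v,y\rangle-u$ differs from $\langle v_l,y_k\rangle-u_l$ by at most $(2m+1)t$. Hence $\Gamma_{H^0}(0)\le Ct^2|U|$.

The function $H-H^0$ is nonnegative, and it is constant on intervals of length $t$ in $u$. Therefore
$$\Gamma_{H-H^0}(0)\le t^{-1}\int(H-H^0)\le Ct^2|U|.$$
Thus $\Gamma_H(0)\le C_2t^2|U|$, where $C_2$ does not depend on $K$. Choose $K\ge4(2m+1)$ with $K^2\ge32C_1C_2$. Then choose $\epsilon_0$ so small that $h\le1$. The first inequality follows.

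Let $h/2\le|s|\le h$, $y\in U$ and $v\in[0,1]^m$. The point $(v,\langle v,y\rangle-s)$ lies in $V$, and there $H\ge H^0\ge(h/4)^2=w$. This gives the second inequality. The last two bounds follow from step 1, $H^0\le C$ and $N\le L^m$.

3\. *Assertion: There is a weighted family of product sets $S\times T\subset U\times V$, of total weight $W\le CRw\log L$, whose weighted indicator functions add up to a function $H^*$ with $\min\{H,w\}\le H^*\le H$.*

For each $\nu$ take the sets $\{\varphi_\nu>\lambda\}\times\{\psi_\nu>\lambda'\}$, weighted by Lebesgue measure on
$$D_\nu=\{(\lambda,\lambda')\mid0<\lambda<\max\varphi_\nu,\ \ 0<\lambda'<\max\psi_\nu,\ \ \lambda\lambda'\le w\}.$$
At any point, the contribution of these sets lies between $\min\{\varphi_\nu\psi_\nu,w\}$ and $\varphi_\nu\psi_\nu$. Summing over $\nu$ gives the bounds on $H^*$.

Since $\max\varphi_\nu\cdot\max\psi_\nu\le\max H\le CL^m$, we have
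$$|D_\nu|\le w\big(1+\log(CL^m/w)\big)\le Cw\log L.$$

4\. *Assertion: Inequality (4.3) holds.*

Steps 2 and 3 give
$$\overline\Gamma_{H^*}-C_1\Gamma_{H^*}(0)\ge\tfrac12w|U|.\tag{4.5}$$
The weighted integral of $\mu=|S||T|$ over the family equals $\int H^*\le C|U|$. By Hölder's inequality, the weighted integral of $\mu^{3/4}$ is at most $CW^{1/4}|U|^{3/4}$. Integrating Proposition 3.3.1 over the family, we obtain
$$t^2|U|\le C\Lambda\big(t^{m/4-1}W^{1/4}|U|^{3/4}+t^{m-5}W\big).$$

One of the two summands accounts for half of the left-hand side. Since $|U|=Nt^m$, this means
$$W\ge cNt^{12}\Lambda^{-4}\qquad\text{or}\qquad W\ge cNt^7\Lambda^{-1}.$$
In either case, step 3 yields $R\ge cNt^{10}(\log L)^{-(8m+5)}$. The bound on $R$ in step 1 now gives (4.3).

5\. *Assertion: Inequality (4.4) holds for $2\le m\le4$ and $q\le2$.*

Combine (4.5) with Proposition 3.3.2, using $C_1\ge2$ and $\mu\le C|U|$. This gives
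$$w|U|\le CWt^{(m-1)/2}|U|^{1/2}.$$
Hence $R\log L\ge c(Nt)^{1/2}$, and step 1 completes the proof. □

For $m\ge2$ put
$$e_m=\max\Big\{\frac{m-10}2,\ \frac{\min\{m,4\}-1}4\Big\}.$$

**Corollary 4.2.2.** *Let $m\ge2$ and $Y=[0,1]^m$, and let $\epsilon$ be sufficiently small. Let $P$ be an $\epsilon$-restriction of $SIP_{quad}(Y)$, or any set satisfying (4.2). Then every lifting of $P$ of order at most two has size at least $c\,\epsilon^{-e_m}/\log^{8m+6}(1/\epsilon)$.*

*Proof.* Here $N(Y,\epsilon)\ge\epsilon^{-m/2}$, so (4.3) gives the first exponent. For the second, let $d=\min\{m,4\}$. Intersect $P$ with the subspace of polynomials in $y_1,\dots,y_d$. This adds only equations and preserves (4.2), now in dimension $d$. Apply (4.4). □

Thus the passage from one index variable to two, which separates [11] from [20, 21], changes the optimal size for quadratic constraints from at most logarithmic to polynomial in $1/\epsilon$.

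### 4.3 Two examples

The first example shows that Theorem 2.3.1 does not extend to any larger matrix size.

**Corollary 4.3.1.** *Fix $k\ge3$, and let $\epsilon$ be sufficiently small. Let $\mathcal K$ be a set of symmetric $k\times k$ matrices with*
$$\{F\mid F\succeq0\}\subset\mathcal K\subset\{F\mid F+\epsilon\operatorname{tr}(F)I\succeq0\}.$$
*Then every lifting of $\mathcal K$ of order at most two has size at least $c\,\epsilon^{-e_{k-1}}/\log^{8k}(1/\epsilon)$.*

*Proof.* Put $m=k-1$. Let $P$ consist of the polynomials $(1,y^T)F(1,y^T)^T+k\epsilon$ with $F\in\mathcal K$ and $\operatorname{tr}F\le1$. They are nonnegative on $[0,1]^m$, because $1+\|y\|_2^2\le k$ there.

With $\kappa=2(m+1)^2$, the polynomial $\kappa^{-1}(\langle v,y\rangle-u)^2$ has a positive semidefinite matrix of trace at most one. So $P$ satisfies (4.2) with $k\epsilon$ in place of $\epsilon$. A lifting of $\mathcal K$ gives one of $P$ with one more inequality, and Corollary 4.2.2 applies. □

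**Example 4.3.2.** Let $Y$ be the set of barycenters of the $N=L^m$ boxes of edge length $1/L$. Then $M$ is given by $N$ linear inequalities in a fixed number of variables. Theorem 4.2.1 applies to $P=M$ with $\epsilon=L^{-2}$. For large $N$, every lifting of order at most two has size at least
$$cN^{1-10/m}/\log^{8m+6}N.$$
For $m>20$, a square root saving as in [15] is therefore impossible for this system.

## 5 Differentiable constraints

The adaptive reduction algorithm of [21] uses bounds on first derivatives, and the adaptive convexification algorithm uses bounds on second derivatives. In this chapter we determine the best exponent that such bounds can guarantee independently of $n$. The loss in the exponent of Theorem 4.2.1 disappears, and $m=1$ is included.

### 5.1 Size results

Let $Y=[0,1]^m$ and $p\in\{1,2\}$. Let $\mathcal G_p(n,m)$ be the class of constraints
$$g(x,y)=g_0(y)+\sum_{i=1}^nx_ig_i(y),$$
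where each $g_i$ is of class $C^p$ and its partial derivatives of orders $0,\dots,p$ are bounded in absolute value by one on $Y$.

**Lemma 5.1.1.** *For $0<\epsilon\le1$, every $g\in\mathcal G_p(n,m)$ has an $\epsilon$-restriction given by at most $C\epsilon^{-m/p}$ linear inequalities in $x$, where $C$ depends on $n$ and $m$.*

*Proof.* Impose $x\in X$, and impose $g(x,y)\le-\epsilon$ at all vertices of a uniform tessellation of mesh at most $c\epsilon^{1/p}$. Feasibility follows from the mean value theorem for $p=1$, and from (4.1) for $p=2$. □

**Theorem 5.1.2.** *Let $m,q\ge1$, $p\in\{1,2\}$ and $\theta>0$. Then there is an $n$ with the following property. For each sufficiently small $\epsilon$ there is a constraint $g\in\mathcal G_p(n,m)$ for which every lifting of order $q$ of an $\epsilon$-restriction has size at least $\epsilon^{-m/p+\theta}$.*

*Proof.* We encode a grid of large dimension $d$ in a constraint with $m$ index variables.

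Fix a smooth function $\phi$ with support in $(0,1)^m$, with $0\le\phi\le1$ and $\max\phi=1$. Choose $c_0>0$ so that the partial derivatives of $c_0\phi$ of orders $0,1,2$ are bounded in absolute value by one. Let $L$ be the largest integer with
$$\epsilon\le c_0L^{-2}\lceil L^{d/m}\rceil^{-p}.$$
Then $L\ge c\,\epsilon^{-1/(2+pd/m)}$. Put $G=\lceil L^{d/m}\rceil$ and $\rho=c_0G^{-p}$.

Let $Y'=\{\xi_1,\dots,\xi_{L^d}\}$ be the set of barycenters of the boxes of edge length $1/L$ in $[0,1]^d$. Select $L^d$ of the $G^m$ boxes of edge length $1/G$ in $Y$. Let $\phi_k$ be the rescaled copy of $\phi$ on the $k$-th selected box. For the coefficient vector $x$ of a quadratic polynomial in $d$ variables and one further variable $x_0$, define
$$g(x,x_0,y)=-x_0-\rho\sum_k\phi_k(y)\,\pi_x(\xi_k).$$
The supports of the $\phi_k$ are disjoint. Hence $g\in\mathcal G_p(n,m)$ with $n=1+(d+1)(d+2)/2$.

Let $P$ be an $\epsilon$-restriction with a lifting of size $r$ and order $q$. The set of polynomials
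$$P'=\{\pi_x+L^{-2}\mid(x,\epsilon)\in P\}$$
has a lifting of the same size and order. We check (4.2) for $P'$ and the index set $Y'$, with accuracy $L^{-2}$ and $\kappa=2(d+1)^2$.

If $(x,\epsilon)\in P$, evaluation at a maximizer of $\phi_k$ gives $\pi_x(\xi_k)\ge-\epsilon/\rho\ge-L^{-2}$. So every member of $P'$ is nonnegative on $Y'$.

If $\pi_x=\kappa^{-1}(\langle v,\cdot\rangle-u)^2$, then $(x,\epsilon)\in X$ and $g(x,\epsilon,\cdot)\le-\epsilon$. So $\pi_x+L^{-2}\in P'$.

Since $N(Y',L^{-2})=L^d$, Theorem 4.2.1 gives
$$r\ge cL^{d-11-2\omega_q}\ge c\,\epsilon^{-(d-11-2\omega_q)/(2+pd/m)}$$
for $d>11+2\omega_q$. One power of $L$ has been used to absorb the logarithms. The last exponent of $1/\epsilon$ tends to $m/p$ as $d\to\infty$. Fix $d$ so that it exceeds $m/p-\theta$, and take $\epsilon$ small. □

## 6 Final remarks

For quadratic constraints on a cube, no regrouping of boxes and no choice of auxiliary variables can save more than a factor $\epsilon^{-5}$, up to logarithms, over the uniform tessellation. This holds as long as the result is a linear or second-order cone restriction that is $\epsilon$-accurate on all of $X$. For the classes $\mathcal G_p(n,m)$, the possible gain in the exponent tends to zero as $n$ grows.

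The model has limits. The complementarity constraints in the convexified subproblems of [21] are nonconvex and are not covered. The bound on the order cannot be dropped from Theorem 4.2.1: if $Y$ is a Euclidean ball, the S-lemma [3] gives an exact lifting of size two and order $m+1$. The theorems also do not bound the work needed for one particular objective function. An adaptive method may use restrictions that are accurate only near its iterates, and the $X$-adaptation of [21] does so. Finally, the hard constraint in Theorem 5.1.2 depends on $\epsilon$, whereas $SIP_{quad}(Y)$ does not.

We have not determined the exact exponent for quadratic constraints. For $m=2$ it lies between $1/4$ and $1/2$, and for large $m$ a gap of $9/2$ remains. The argument uses Proposition 3.3.1 only in step 4 of Theorem 4.2.1, so a smaller leading error term there would narrow this gap directly.
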